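# A sharp threshold for cross-validation of a kernel-based rule for spatially dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel rule of Younso classifies a missing site from the features in its vicinity. In practice it is tuned by cross-validation, although the training vicinities overlap. We determine how large the vicinity may be before this fails. We consider the Gaussian kernel, $n$ training sites, cubic vicinities of $l$ sites and a Lipschitz loss. The field is stationary, has finite variance, mixes faster than any power, and repeats no feature value other than atoms. There are constants $0<c_-\le c_+\le\infty$, depending only on the law of the features, with the following properties. If $c<c_-$, leave-one-out estimates the risk almost surely, uniformly over all bandwidths and all $l\le c\log n$. If $l\ge c\log n$ with $c>c_+$, its predictions at small bandwidths are copied from neighboring labels. The constants coincide for bounded finitely dependent features, and for Gaussian features with a smooth positive spectral density, where we give a formula. Below the threshold, choosing both vicinity and bandwidth by least-squares cross-validation is strongly consistent for the Bayes risk given the whole surroundings. An example shows that consistency can fail for every $c$ above it.

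**Keywords** Bayes rule, Kernel rule, Random field, Cross-validation, Vicinity, Strong consistency

## 1. Introduction

Clouds and sensor failures leave pixels of a satellite image without features, and such pixels must be classified from their surroundings. Younso [22] proposed a kernel rule for this task, related to the spatial predictor of [2]. It compares the vicinity of the missing site with the vicinities of the labeled sites. Younso, Kanaya and Azhari [23] studied its strong consistency for a fixed vicinity and a nonrandom bandwidth. Their experiments, however, choose the bandwidth by cross-validation, and a fixed vicinity discards the information outside it. One would like the data to choose both. Automatic choice of the window was also left open in [16] for a related resampling method.

The obstacle is that a site left out for validation shares most of its vicinity with sites that remain in the training set. In remote sensing, such overlap is reported to make accuracy estimates optimistic, and it increases with the patch size [1]. The usual remedy is a buffer or a spatial block design [5,19], for which [17,21] give recent theoretical support. Temporal neighbors are excluded for a similar reason in [20]. On the other hand, for features of fixed dimension, cross-validation of kernel estimates is known to work for independent data [13] and under mixing conditions [14,15]. We know of no result that locates the boundary between these two behaviors. We show that it lies at vicinities of logarithmic size, and we identify the constant.

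Let $\{(X_i,Y_i)\}_{i\in\mathbb Z^N}$ be a strictly stationary random field with values in $\mathbb R^d\times\{0,\dots,M\}$. We write $|\cdot|$ for the maximum norm on $\mathbb Z^N$ and $\|\cdot\|$ for the Euclidean norm. For an integer $r\ge1$, put
$$\nu_r=\{a:0<|a|\le r\},\qquad l=l_r=\operatorname{card}(\nu_r),\qquad X_i^r=(X_{i+a})_{a\in\nu_r}.$$
Let $J_n$ be a nonrandom set of $n$ sites. We observe $(X_i^r,Y_i)$ for $i\in J_n$ and for all radii under consideration. For a nonempty set $A\subset J_n$ and a bandwidth $b$, define weights and vote shares by
$$w_u^A(x)=\frac{\exp(-\lambda\|x-X_u^r\|^2)}{\sum_{v\in A}\exp(-\lambda\|x-X_v^r\|^2)},\qquad p^A(x)=\sum_{u\in A}w_u^A(x)\,\delta_{Y_u},\qquad \lambda=\frac1{2b^2}.$$
Here $\delta_0,\dots,\delta_M$ are the unit vectors of $\mathbb R^{M+1}$. The values $b=0$ and $b=\infty$ are included by continuity. The kernel rule predicts the index of a largest coordinate of $p^{J_n}(x)$.

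A *loss* is a function $\psi(y,p)\in[0,1]$ that is Lipschitz in the probability vector $p$, with constant $C_\psi$ for the norm $\|\cdot\|_1$. The *quadratic loss* is $\frac12\|\delta_y-p\|^2$. Let $(X',Y')$ be a copy of $(X_0^r,Y_0)$ independent of the data. Let $L_n(r,b)$ be the conditional probability that the rule misclassifies this pair, and put
$$Q_n(r,b)=\mathbb E\{\psi(Y',p^{J_n}(X'))\mid\text{data}\}.$$
Fix a finite set $H\subset\mathbb Z^N$ containing $0$. The cross-validation criterion is
$$CV_n(r,b)=\frac1n\sum_{i\in J_n}\psi\big(Y_i,p^{A_i}(X_i^r)\big),\qquad A_i=J_n\setminus(i+H).$$
Ordinary leave-one-out is the case $H=\{0\}$. A larger $H$ is a buffer.

Finally, let $\eta=\mathbb E\{\delta_{Y_0}\mid X_a,\ a\ne0\}$ and $L^*=1-\mathbb E\max_k\eta_k$. This is the Bayes risk given the features of *all* other sites.

**Definition 1.1.** Cross-validation is *valid up to $c$* if, for every loss,
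$$\max_{r:\ l_r\le c\log n}\ \sup_{0\le b\le\infty}|CV_n(r,b)-Q_n(r,b)|\to0\quad\text{with probability one.}$$

**Remark 1.1.** As in the proof in [23], risks refer to an independent test pair. Training sites must have complete vicinities, so none lies within distance $r$ of a site whose features are missing. The rule therefore cannot classify such a site by copying an adjacent label.

## 2. Notation and general hypotheses

For finite $E,E'\subset\mathbb Z^N$, consider the restrictions of the field to $E$ and to $E'$. Let $\beta(E,E')$ be the total variation distance between their joint law and the product of their laws.

**Assumption 1.** We have $\beta(E,E')\le\operatorname{card}(E)\,\varphi(\operatorname{dist}(E,E'))$, where $\varphi$ is nonincreasing and $\varphi(t)=O(t^{-\theta})$ for every $\theta>0$.

**Assumption 2.** $X_0$ is not constant and $\mathbb E\|X_0\|^2<\infty$. For each $h\ne0$, almost surely, $X_h=X_0$ only if the common value is an atom of the law of $X_0$.

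**Assumption 3.** For each $h\in\mathbb Z^N$, $\operatorname{card}(J_n\cap(J_n+h))/n\to1$.

The mixing condition of [23] has no factor $\operatorname{card}(E)$. For $N\ge2$ it forces finite dependence, by a theorem of Bradley [4], and so it implies Assumption 1. Assumption 1 also holds for finite-range Gibbs fields under Dobrushin's condition [12, Chapter 8]. It is preserved under independent products and under taking stationary functions of finite range.

The last part of Assumption 2 holds for discrete features, and whenever the pairs $(X_0,X_h)$ have densities, as in [23]. Assumption 3 holds for rectangles whose sides all tend to infinity, with $o(n)$ sites removed. It is used only for the negative results.

Two quantities determine the threshold. The first is the variogram:
$$D_h=\mathbb E\|X_h-X_0\|^2,\qquad D(H)=\inf_{h\notin H}D_h,\qquad D_\infty=2\,\mathbb E\|X_0-\mathbb EX_0\|^2 .$$
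The second measures how rarely an unrelated vicinity resembles a given one. Let $\mu_r$ be the law of $X_0^r$, let $B(x,\rho)$ denote a closed ball, and put $V_r(D)=\mu_r\big(B(X_0^r,\sqrt{Dl_r})\big)$.

**Definition 2.1.** For $D>0$, with limits taken as $r\to\infty$, let
$$\overline R(D)=\inf\{\alpha>0:\mathbb P(V_r(D)\ge e^{-\alpha l_r})\to1\},$$
$$\underline R(D)=\sup\{\alpha\ge0:\mathbb P(V_r(D)\le e^{-\alpha l_r})\to1\}.$$
With the convention $1/0=\infty$, the *critical constants* are
$$c_-=\sup_{0<D<D(H)}1/\overline R(D),\qquad c_+=\inf_{D>D(H)}1/\underline R(D).$$

Both rates are nonincreasing and $\underline R\le\overline R$, so $c_-\le c_+$. The constants depend on $H$ and on the law of the features, but not on the labels. Rates of this kind, and their evaluation by large deviations, come from the theory of approximate pattern matching [6,7].

**Definition 2.2.** A stationary Gaussian field is *regular* if its spectral density matrix $S(\omega)=\sum_h\operatorname{Cov}(X_h,X_0)e^{-\mathrm ih\cdot\omega}$ is infinitely differentiable and everywhere positive definite. We write $s_{\min}$ for its smallest eigenvalue over all $\omega$, and
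$$\langle f(s)\rangle=(2\pi)^{-N}\int_{[-\pi,\pi]^N}\operatorname{tr}f(S(\omega))\,d\omega .$$

Exponential and Matérn covariances give regular fields. Regular features satisfy Assumptions 1 and 2. Indeed, for sets $E,E'$ at distance $t$, at most $d\operatorname{card}(E)$ canonical correlations $\rho_j$ are nonzero. Each is at most $s_{\min}^{-1}\sum_{|h|\ge t}\|\operatorname{Cov}(X_h,X_0)\|$. The mutual information is $-\frac12\sum_j\log(1-\rho_j^2)$, and Pinsker's inequality gives Assumption 1.

**Definition 2.3.** The features are *decoupled* if there are an integer $m\ge0$ and numbers $\epsilon_t\to0$ such that
$$e^{-\epsilon_tt^N}\mathbb P(F)\mathbb P(F')\le\mathbb P(F\cap F')\le e^{\epsilon_tt^N}\mathbb P(F)\mathbb P(F')$$
whenever $F$ depends on the features in a cube of side $t$, and $F'$ on those at distance greater than $m$ from it.

This is a form of the condition in [18]. It holds for finitely dependent fields, and for finite-state Gibbs fields with a bounded finite-range potential.

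## 3. Preliminary lemmas

Assumptions 1 and 2 are in force. A probability is called *negligible* if it is $O(n^{-\theta})$ for every $\theta$, uniformly in the sites and radii involved. The first lemma follows from Assumption 1 by induction.

**Lemma 3.1.** *If the finite sets $E_1,\dots,E_s,E'$ are at mutual distance at least $q$, then the joint law of the corresponding restrictions is within $\varphi(q)\sum_j\operatorname{card}(E_j)$ of the product law in total variation.*

**Lemma 3.2.** *Let $f\in[0,1]$ be a function of the field on a set $W$ of $k$ sites, and let $f_i$ be its translates. For any set $J$ of $n$ sites, any integers $s,q\ge1$ and any $\epsilon>0$,*
$$\mathbb P\Big(\Big|\frac1n\sum_{i\in J}f_i-\mathbb Ef\Big|>2\epsilon+\frac{s^2k^2(2q+1)^N}{n}\Big)\le\frac{2e^{-2s\epsilon^2}+sk\varphi(q)}{\epsilon}.$$

*Proof.* The average over $J$ is the mean of $s^{-1}\sum_jf_{i_j}$ over all tuples in $J^s$. Call a tuple separated if the sets $i_j+W$ are at mutual distance greater than $q$. The other tuples form a proportion at most $s^2k^2(2q+1)^N/n$.

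By Lemma 3.1 and Hoeffding's inequality, the average over a separated tuple deviates from $\mathbb Ef$ by more than $\epsilon$ with probability at most $2e^{-2s\epsilon^2}+sk\varphi(q)$. By Markov's inequality, the separated tuples that so deviate form a proportion at most $\epsilon$, except with the stated probability. □

Take $s=\lceil\log^2n\rceil$ and $q=\lceil n^{1/(2N)}\rceil$. Then deviations of fixed size have negligible probability, uniformly in $f$ and $W$ when $k$ is bounded. By truncation, averages of a fixed integrable $f$ converge in probability.

**Lemma 3.3.** *We have $D_h\to D_\infty$ as $|h|\to\infty$, and $D(H)>0$. For $D>D_\infty$, $\overline R(D)=0$. For each $h$, $\|X_0^r-X_h^r\|^2/l\to D_h$ in probability as $r\to\infty$. Moreover, for every $\epsilon>0$,*
$$\mathbb P\big(\|X_0^r-X_h^r\|^2\ge(D_h-\epsilon)l\ \text{ for all } |h|\le4r\big)\to1.\tag{3.1}$$

*Proof.* The variables $\|X_h-X_0\|^2$ are uniformly integrable, so Assumption 1 gives $D_h\to D_\infty>0$. If $D_h=0$ for some $h\ne0$, then $D_{kh}=0$ for all $k$, which is impossible. Hence $D(H)>0$.

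The law of large numbers for two independent copies of the field gives $\mathbb EV_r(D)\to1$ when $D>D_\infty$. For one copy it gives the limit at fixed $h$.

For (3.1), choose $T$ so that truncating $\|X_h-X_0\|^2$ at $T$ lowers its mean by at most $\epsilon/2$ for all $h$. Apply Lemma 3.2 with $J=\nu_r$ and $W=\{0,h\}$. Each lag fails with probability $O(l^{-2})$, and there are $O(l)$ lags. □

**Lemma 3.4.** *Fix $c<\infty$ and $\delta\in(0,1)$, and let $l_r\le c\log n$. Except with negligible probability, a given ball of $\mu_r$-measure at least $n^{\delta-1}$ contains $X_u^r$ for at least $n^{\delta/2}$ sites $u\in J_n$. The same holds with $u\in A_i$ if the ball is a measurable function of $X_i^r$, where $i\in J_n$.*

*Proof.* Put $q=\lceil n^{\delta/(4N)}\rceil$. Select greedily at least $n/(2q+1)^N$ sites of $J_n$ at mutual distance greater than $q$, starting with $i$ in the second case. By Lemma 3.1, their vicinities may be treated as independent at a cost of $nl\varphi(q-2r)$. The count is then, conditionally on the ball, binomial with mean at least a constant times $n^{3\delta/4}$. Chernoff's bound applies. □

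**Lemma 3.5.** *Fix $x$ and a nonempty set $A\subset J_n$.*

*(a) If $k$ sites of $A$ have vicinities at least as close to $x$ as $X_u^r$, then $w_u^A(x)\le1/k$.*

*(b) If $\emptyset\ne A'\subset A$, then $\|p^A(x)-p^{A'}(x)\|_1\le2\sum_{u\in A\setminus A'}w_u^A(x)$.*

*(c) The curve $b\mapsto p^A(x)$ has length at most $2(1+\log n)$ for the norm $\|\cdot\|_1$.*

*Proof.* Part (a) is immediate. For (b), write $p^A$ as a mixture of $p^{A'}$ and $p^{A\setminus A'}$. For (c), $\log w_u^A(x)$ is concave in $\lambda$, so each weight is unimodal. By (a), the weight of the $j$th closest vicinity therefore has variation at most $2/j$. Sum over $j$. □

The next lemma is a one-sided form of the Gärtner–Ellis theorem [8].

**Lemma 3.6.** *Let $T_r\ge0$ satisfy $l_r^{-1}\log\mathbb Ee^{-\lambda T_r}\to\Lambda(\lambda)$ for $\lambda\ge0$. Suppose that $\Lambda$ is finite and continuous, and differentiable on $(0,\infty)$. Put $R(D)=\sup_{\lambda\ge0}\{-\lambda D-\Lambda(\lambda)\}$. Then*
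$$\limsup_r l_r^{-1}\log\mathbb P(T_r\le Dl_r)\le-R(D).$$
*If $R$ is finite on $(0,\infty)$, the limit exists and equals $-R(D)$ for all $D>0$.*

*Proof.* The upper bound is Chernoff's. Under the law tilted by $e^{-\lambda T_r}$ with $\lambda>0$, differentiability gives $T_r/l_r\to-\Lambda'(\lambda)$ in probability. Hence the lower limit is at least $\Lambda(\lambda)-\lambda\Lambda'(\lambda)$ whenever $-\Lambda'(\lambda)<D$. Such $\lambda$ exist because $R(D/2)<\infty$. As $\lambda$ decreases to their infimum $\lambda_D$, the bound tends to $\Lambda(\lambda_D)+\lambda_DD\ge-R(D)$. □

We shall apply this to conditional laws, for which the hypothesis holds in probability. The conclusion then also holds in probability. To see this, pass to subsequences along which convergence is almost sure for rational $\lambda$, and use monotonicity in $\lambda$.

The last lemma is from [10]; see also the proof of Theorem 10.1 in [9].

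**Lemma 3.7.** *For any probability measure $\mu$ on a Euclidean space and any bounded measurable $f$,*
$$\frac{\int e^{-\lambda\|x-z\|^2}f(z)\,\mu(dz)}{\int e^{-\lambda\|x-z\|^2}\mu(dz)}\to f(x)\quad\text{in }L^1(\mu)\text{ as }\lambda\to\infty.$$

## 4. Main results

The vicinity at lag $h$ lies at squared distance about $D_hl$ from a given vicinity. When the two rates have a common value $R$, about $ne^{-lR(D_h)}$ unrelated training vicinities are closer. The first theorem shows that validity depends on whether this number is large or small.

**Theorem 4.1.** *Suppose that Assumptions 1–3 hold.*

*(i) If $c<c_-$, cross-validation is valid up to $c$.*

*(ii) If $c>c_+$, the set $H^*=\{h\notin H:D_h=D(H)\}$ is finite and nonempty, and there is $b_0>0$ with the following property. For any $r=r_n$ with $l_r\ge c\log n$, the proportion of sites $i\in J_n$ satisfying*
$$i+H^*\subset J_n\quad\text{and}\quad\inf_{b\le b_0}\sum_{h\in H^*}w_{i+h}^{A_i}(X_i^r)\ge1-\frac1n$$
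*tends to one in probability. Consequently, for any loss with $\psi(y,\delta_y)=0$,*
$$\sup_{b\le b_0}CV_n(r,b)\le\kappa+o_{\mathbb P}(1),\qquad \kappa=\mathbb P(Y_h\ne Y_0\text{ for some }h\in H^*).$$

*(iii) If $c>c_+$, the same features can be given binary labels, preserving the assumptions, so that $\kappa$ is arbitrarily small while $L_n(r,b)=1/2$ for all $r,b$. When $\kappa<1/4$, cross-validation is not valid up to $c$ for these labels.*

**Theorem 4.2.** *Under Assumptions 1 and 2, $c_->0$. If the features are regular Gaussian, or bounded and decoupled, then $\underline R=\overline R=R$ is continuous on $(0,\infty)$ and*
$$c_-=c_+=c^*:=1/R(D(H)).$$
*In the Gaussian case,*
$$R(D)=\sup_{\lambda\ge0}\Big\{\Big\langle\frac12\log(1+2\lambda s)+\frac{\lambda s}{1+2\lambda s}\Big\rangle-\lambda D\Big\}.\tag{4.1}$$
*For regular Gaussian features and for bounded finitely dependent features, $c^*<\infty$ if and only if $\operatorname{tr}\operatorname{Cov}(X_h,X_0)>0$ for some $h\notin H$.*

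We now let the data choose the rule. Given $a_n\to\infty$, let $(\hat r,\hat b)$ minimize $CV_n(r,b)$, with the quadratic loss, over $l_r\le a_n$ and $0\le b\le\infty$.

**Theorem 4.3.** *(i) Under Assumptions 1 and 2, if $\limsup a_n/\log n<c_-$, then*
$$L_n(\hat r,\hat b)\to L^*\quad\text{with probability one.}$$

*(ii) Suppose that Assumption 3 holds. Let $G$ be a real regular Gaussian field with a finite threshold, and let $K>1$. One can add a second feature and binary labels to $G$ so that Assumptions 1 and 2 hold, $c_-=c_+=c^*<\infty$, $L^*>0$, and for every $c>c^*$ the choice $a_n=c\log n$ gives*
$$\mathbb P\{L_n(\hat r,\hat b)\ge KL^*\}\to1.$$

**Remark 4.1.** Since $c_->0$, any $a_n\to\infty$ with $a_n=o(\log n)$ works in Theorem 4.3(i) for all fields satisfying the assumptions. Compared with [22,23], both tuning parameters are chosen from the data, no density is needed, and the limit is the Bayes risk given the whole surroundings. We require a second moment and use only the Gaussian kernel, which is the kernel of the simulations in [23].

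**Remark 4.2.** We do not treat $c=c^*$, and we do not claim that $c_-=c_+$ for every mixing field. Kernel sums in dimension proportional to $\log n$ were analyzed in [3] for density estimation from independent data. The transition studied here is caused by dependence.

## 5. A Gaussian example including comparison with buffered validation

The results determine which sites a buffer has to remove.

**Corollary 5.1.** *Suppose that Assumptions 1–3 hold and that the features are regular Gaussian, or bounded and decoupled. For each $c>0$, the set*
$$H_c=\{0\}\cup\{h\ne0:cR(D_h)\ge1\}$$
*is finite. Cross-validation is valid up to $c$ if $H\supset H_c$. If $H$ omits a lag with $cR(D_h)>1$, it is not valid up to $c$ for some labels.*

*Proof.* By Lemma 3.3 and continuity, $R(D_h)\to R(D_\infty)=0$. Either $D(H)$ is attained or it equals $D_\infty$. Thus $cR(D(H))<1$ in the first case, while $cR(D(H))>1$ in the second. Apply Theorems 4.1 and 4.2. □

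For this rule and vicinities of logarithmic size, training and validation vicinities therefore need not be disjoint. A bounded buffer suffices, even though it leaves training vicinities that share a fraction $1-o(1)$ of their pixels with the validated one.

For example, take $N=2$ and let the rows be independent Gaussian autoregressions of order one, with unit variance and lag-one correlation $1/2$. Evaluating the integral in (4.1) gives
$$R(D)=\sup_{\lambda\ge0}\Big\{\frac12\log\frac{z+\sqrt{z^2-1}}2+\frac{3\lambda}{4\sqrt{z^2-1}}-\lambda D\Big\},\qquad z=\frac54+\frac{3\lambda}2 .$$

**Table 1.** Thresholds for the autoregressive field, computed from (4.1) and rounded.

| Deleted lags $H$ | $D(H)$ | $R(D(H))$ | $c^*$ |
|---|---|---|---|
| $\{0\}$ | 1 | 0.0837 | 11.9 |
| $\{0,\pm(1,0)\}$ | 1.5 | 0.0156 | 64 |

For $n=10^6$, the first line gives $c^*\log n\approx165$, about a $13\times13$ square. This is a first-order asymptotic value, not a finite-sample guarantee. Deleting two more sites multiplies the threshold by more than five.

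## 6. Application to the misclassification rate

The misclassification count is not Lipschitz in the vote shares. Theorem 4.1 nevertheless controls it, apart from near ties. Define the *margin* at $i$ as the coordinate $Y_i$ of $p^{A_i}(X_i^r)$ minus the largest other coordinate. Let $\widehat L_n^{\gamma}(r,b)$ be the proportion of sites whose margin is at most $\gamma$.

**Corollary 6.1.** *Under Assumptions 1 and 2, let $c<c_-$ and $\gamma>0$. With probability one, uniformly over $l_r\le c\log n$ and all $b$,*
$$\widehat L_n^{-\gamma}(r,b)-o(1)\le L_n(r,b)\le\widehat L_n^{\gamma}(r,b)+o(1).$$

*Proof.* Apply Theorem 4.1(i) to two functions of the margin. One decreases linearly from $1$ to $0$ on $[-\gamma,0]$, the other does so on $[0,\gamma]$, and both are constant on either side. □

Some margin is necessary. With independent fair labels, $H=\{0\}$ and $b=\infty$, every deleted site is misclassified whenever the two classes have equal counts. For nested $J_n$ this happens infinitely often.

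For $b=0$ and in the absence of distance ties, the loss $1-p_y$ is exactly the error indicator. In that case Theorem 4.1 applies directly to the error rate of the nearest neighbor rule.

## 7. Proofs of Theorems 4.1–4.3

### 7.1 Proof of Theorem 4.1

If $|h|>4r$, Assumption 1 shows that the law of $(X_0^r,X_h^r)$ is within $|h|^N\varphi(|h|/2)$ of $\mu_r\otimes\mu_r$. Put
$$\Phi(k)=\sum_{|h|>k}|h|^N\varphi(|h|/2),$$
which tends to zero as $k\to\infty$.

**Proof of (i).** Choose $D<D(H)$ and $\alpha>\overline R(D)$ with $c\alpha<1$. Set
$$\delta=\min(1-c\alpha,\tfrac12),\qquad t=n^{\delta-1},\qquad q=\lceil n^{\delta/(4N)}\rceil,\qquad s=\lceil\log^2n\rceil .$$
Fix $\epsilon>0$. All estimates below are uniform over $l_r\le c\log n$. For these radii, $e^{-\alpha l}\ge t$.

*Step 1: nearby sites carry little weight.* Put
$$U_{i,h}=\mu_r\big(B(X_i^r,\|X_i^r-X_{i+h}^r\|)\big).$$
Call $i$ *exposed* if $U_{i,h}<t$ for some $h\notin H$ with $|h|\le q$.

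By (3.1) and the choice of $\alpha$, there is $r_0$ such that $\Phi(4r_0)\le\epsilon$ and the following holds for $r\ge r_0$. With probability at least $1-\epsilon$,
$$V_r(D)\ge e^{-\alpha l}\quad\text{and}\quad\|X_0^r-X_h^r\|^2\ge Dl\ \text{ for all }h\notin H,\ |h|\le4r.$$
On this event, none of these lags exposes $0$.

There are finitely many pairs $(r,h)$ with $r<r_0$ and $0<|h|\le4r_0$. For each of them, $U_{0,h}>0$ almost surely. Indeed, if the two vicinities differ, the ball has positive radius and its center is in the support of $\mu_r$. If they coincide, Assumption 2 places $X_0^r$ in a fixed countable set, so it is almost surely an atom of $\mu_r$. As $t\to0$, these lags expose $0$ with probability $o(1)$.

It remains to treat $|h|>4\max(r,r_0)$. If the two vicinities were independent, $U_{0,h}<t$ would have probability at most $t$. These lags therefore contribute at most $(2q+1)^Nt+\Phi(4r_0)$. Altogether,
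$$\mathbb P(0\text{ is exposed})\le2\epsilon+o(1).$$

Apply Lemma 3.2 with $W$ the cube of radius $q+r$. Since $s^2q^{3N}=o(n)$, the proportion of exposed sites is at most $5\epsilon$, except with negligible probability.

Let $\rho(x)$ be the smallest radius with $\mu_r(B(x,\rho(x)))\ge t$. By Lemma 3.4, except with negligible probability, each ball $B(X_i^r,\rho(X_i^r))$ contains at least $n^{\delta/2}$ vicinities indexed by $A_i$. If $i$ is not exposed, every $u\in A_i$ with $|u-i|\le q$ has $\|X_u^r-X_i^r\|\ge\rho(X_i^r)$. Lemma 3.5(a) now gives, except with negligible probability,
$$\overline W:=\frac1n\sum_{i\in J_n}\sup_b\sum_{u\in A_i,\ |u-i|\le q}w_u^{A_i}(X_i^r)\le5\epsilon+\frac{(2q+1)^N}{n^{\delta/2}}\le6\epsilon.\tag{7.1}$$

*Step 2: comparison with hold-out estimates.* We use stability under deletion, in the spirit of [11]. For a tuple $T=(i_1,\dots,i_s)\in J_n^s$, let $A_T$ consist of the sites of $J_n$ at distance greater than $q$ from every $i_j$. For large $n$, $A_T$ is nonempty and contained in each $A_{i_j}$. Put
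$$\widehat Q_T(b)=\frac1s\sum_{j=1}^s\psi\big(Y_{i_j},p^{A_T}(X_{i_j}^r)\big),$$
and let $Q_T(b)$ be the risk of $p^{A_T}$. Write $\mathbb E_T$ for the average over all tuples, and set $\chi=s(2q+1)^N/n$.

Given $i_j$, any fixed site lies within distance $q$ of another member of $T$ with probability at most $\chi$. Likewise, any fixed site of $J_n$ lies outside $A_T$ with probability at most $\chi$. Lemma 3.5(b) therefore gives, for all data and all $b$,
$$|CV_n(r,b)-\mathbb E_T\widehat Q_T(b)|\le2C_\psi(\overline W+\chi),\qquad |Q_n(r,b)-\mathbb E_TQ_T(b)|\le2C_\psi\chi.\tag{7.2}$$

All but a proportion $s\chi=o(1)$ of the tuples have their members at mutual distance greater than $q$. Fix such a tuple. By Lemma 3.1, at the negligible cost $s(l+1)\varphi(q-2r)$, its $s$ validation pairs may be treated as independent of each other and of the data indexed by $A_T$.

Condition on the latter data. The summands of $\widehat Q_T$ are then independent, identically distributed continuous functions of $b$ with mean $Q_T$. By Lemma 3.5(c), each has variation at most $2C_\psi(1+\log n)$. Divide $[0,\infty]$ into $O(\epsilon^{-1}\log n)$ intervals, on each of which the expected variation is at most $\epsilon$. Apply Hoeffding's inequality to the supremum and to the infimum of a summand on each interval. This gives
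$$\mathbb P\big(\sup_b|\widehat Q_T(b)-Q_T(b)|>2\epsilon\big)\le O(\epsilon^{-1}\log n)\,e^{-2s\epsilon^2}+s(l+1)\varphi(q-2r),$$
which is negligible.

By Markov's inequality, except with negligible probability, the separated tuples for which this deviation occurs form a proportion at most $\epsilon$. Together with (7.1) and (7.2), this yields
$$\sup_b|CV_n(r,b)-Q_n(r,b)|\le(12C_\psi+3)\epsilon+o(1)$$
except with negligible probability. There are $O(\log n)$ radii, so the Borel–Cantelli lemma proves (i).

**Proof of (ii).** Choose $D>D(H)$ and $\alpha<\underline R(D)$ with $c\alpha>1$. By Lemma 3.3, $D\le D_\infty$, and hence $D(H)<D_\infty$. Since $D_h\to D_\infty$, the set $H^*$ is finite and nonempty, and $\inf_{h\notin H\cup H^*}D_h>D(H)$. Decreasing $D$ if necessary, we may assume that $D$ is below this infimum. Fix $D'\in(D(H),D)$.

Let $i\in J_n$. The probability that some $u\in J_n$ with $|u-i|>4r$ satisfies $\|X_u^r-X_i^r\|^2\le Dl$ is at most
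$$\mathbb P(V_r(D)>e^{-\alpha l})+ne^{-\alpha l}+\Phi(4r)\to0.$$
Lemma 3.3 handles the remaining lags. With probability tending to one, uniformly in $i$, the sites of $i+H^*$ therefore have squared distance at most $D'l$, while all other sites of $A_i$ have squared distance at least $Dl$.

By Assumption 3, $i+H^*\subset J_n$ for all but $o(n)$ sites $i$. For such a site, on the preceding event, the weight outside $i+H^*$ is at most $ne^{-\lambda(D-D')l}$. This is at most $1/n$ when $\lambda\ge2/(c(D-D'))$, which defines $b_0$. Markov's inequality proves the first assertion.

If, in addition, all labels on $i+H^*$ equal $Y_i$, the loss at $i$ is at most $2C_\psi/n$. By Lemma 3.2, the proportion of sites where this equality fails tends to $\kappa$. This proves the second assertion.

**Proof of (iii).** Let $\zeta_i$ be independent standard normal variables, independent of the features. Put $Y_i=\mathbb 1\{\sum_{a\in\nu_m}\zeta_{i+a}>0\}$. Then $\kappa\to0$ as $m\to\infty$. The label is fair and independent of the features, so every rule has error $1/2$ and quadratic risk at least $1/4$. For the largest $r$ with $l_r\le c\log n$, we have $l_r/\log n\to c$. Apply (ii) with a constant in $(c_+,c)$. □

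### 7.2 Proof of Theorem 4.2

*Positivity.* Given $D>0$, choose a map $f$ with finitely many values, say $k$, such that $\mathbb E\|X_0-f(X_0)\|^2<D/4$. The set of $x$ with $\sum_{a\in\nu_r}\|x_a-f(x_a)\|^2\le Dl/4$ has $\mu_r$-measure tending to one. The values of $f$ divide it into at most $k^l$ parts, each of diameter at most $\sqrt{Dl}$. The parts of measure less than $(2k)^{-l}$ have total measure at most $2^{-l}$. Thus $\overline R(D)\le\log(2k)$, and $c_->0$.

*Gaussian features.* We may assume that they are centered. Let $\Sigma_r$ be the covariance matrix of $X_0^r$. Then
$$\int e^{-\lambda\|x-z\|^2}\mu_r(dz)=\det(I+2\lambda\Sigma_r)^{-1/2}\exp\{-\lambda x^{\top}(I+2\lambda\Sigma_r)^{-1}x\}.$$
At $x=X_0^r$, the quadratic form has mean $\operatorname{tr}\Sigma_r(I+2\lambda\Sigma_r)^{-1}$ and variance $O(l)$.

We also have Szegő's limit $l^{-1}\operatorname{tr}f(\Sigma_r)\to\langle f(s)\rangle$ for continuous $f$. For polynomials it follows from summability of the covariances, and the general case follows by uniform approximation. Lemma 3.6 therefore applies, conditionally on $X_0^r$, with
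$$\Lambda(\lambda)=-\Big\langle\frac12\log(1+2\lambda s)+\frac{\lambda s}{1+2\lambda s}\Big\rangle.$$
This proves (4.1). The function $R$ is finite and convex on $(0,\infty)$, hence continuous. Since $-\Lambda'(0)=D_\infty$, it is positive exactly when $D<D_\infty$.

*Bounded decoupled features.* Let $\Delta$ bound the squared distance between feature values. Fix $t$, and pack $\nu_r$ with cubes $C_j$ of side $t$ on a lattice of period $t+m$. As $r\to\infty$, they cover a proportion tending to $\theta_t=(t/(t+m))^N$. Put $T=\sum_j\|x_{C_j}-z_{C_j}\|^2$. Then
$$T\le\|x-z\|^2\le T+\Delta(1-\theta_t+o(1))l.$$

For $z\sim\mu_r$, the joint law of the blocks $z_{C_j}$ lies between $e^{-\epsilon_tl}$ and $e^{\epsilon_tl}$ times their product law. Under the product law, $\log\mathbb E_ze^{-\lambda T}$ is a sum of bounded functions of the blocks $x_{C_j}$. At $x=X_0^r$, Lemma 3.2 shows that this sum divided by $l$ converges in probability. The limit $\Lambda_t$ is differentiable by bounded convergence.

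Let $R_t$ be the transform of $\Lambda_t$ defined in Lemma 3.6. That lemma gives numbers $\gamma_t\to0$ such that, for $D>\gamma_t$,
$$R_t(D)-\gamma_t\le\underline R(D)\le\overline R(D)\le R_t(D-\gamma_t)+\gamma_t.$$
The first inequality needs only Chernoff's bound and holds for all $D>0$. Since $\overline R<\infty$, it shows that $R_t$ is finite, which justifies the last inequality. It also shows that the nonnegative convex functions $R_t$ are locally uniformly bounded, and hence locally uniformly Lipschitz. Letting $t\to\infty$ gives $\underline R=\overline R=\lim_tR_t$, a finite convex function.

If the features are also finitely dependent, then given $x$, the quantity $\|x-z\|^2$ is a sum of bounded finitely dependent terms. At $x=X_0^r$ its conditional mean is $(D_\infty+o_{\mathbb P}(1))l$. Hoeffding's inequality on finitely many sublattices gives $R(D)>0$ for $D<D_\infty$, while $R(D_\infty)=0$ by Lemma 3.3 and continuity.

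In all these cases, continuity of $R$ gives $c_-=c_+=1/R(D(H))$. The final assertion follows from $D_h=D_\infty-2\operatorname{tr}\operatorname{Cov}(X_h,X_0)$. □

### 7.3 Proof of Theorem 4.3

**Proof of (i).** Put $Q^*=\frac12\mathbb E\|\delta_{Y_0}-\eta\|^2$. Let $p=p(X_0^r)$ be any vector of vote shares, with quadratic risk $Q$ and error probability $L$. Then
$$Q-Q^*=\tfrac12\mathbb E\|p-\eta\|^2,\qquad 0\le L-L^*\le\mathbb E\|p-\eta\|_1.\tag{7.3}$$

Fix $r$ and $0<b<\infty$. For each $x$, Lemma 3.2 shows that $p^{J_n}(x)$ converges almost surely to the ratio in Lemma 3.7, with $\mu=\mu_r$ and $f(z)=\mathbb E\{\delta_{Y_0}\mid X_0^r=z\}$. By Fubini's theorem and bounded convergence, $Q_n(r,b)$ converges almost surely to the risk of this ratio.

By martingale convergence and Lemma 3.7, we can choose $r$ and then $b$ so that this risk is at most $Q^*+\epsilon$. The pair $(r,b)$ is eventually a candidate. Theorem 4.1(i) then gives, almost surely,
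$$Q_n(\hat r,\hat b)\le CV_n(\hat r,\hat b)+o(1)\le CV_n(r,b)+o(1)\le Q^*+\epsilon+o(1).$$
Now use (7.3).

**Proof of (ii).** Center $G$. Let $v$ be its variance, $R_G$ its rate and $c_G^*$ its threshold, and put $c_0=c_G^*/2$. Let $\xi_i$ be fair signs and $\zeta_i$ standard normal variables, all independent of each other and of $G$. Define
$$X_i=(G_i,\tau\xi_i),\qquad Y_i=\mathbb 1\Big\{l_m^{-1/2}\sum_{a\in\nu_m}(\xi_{i+a}+\sigma\zeta_{i+a})>3\Big\}.$$
Assumptions 1 and 2 hold. The second feature adds $2\tau^2$ to each $D_h$ with $h\neq0$, so $H^*$ is the same as for $G$.

The numbers $\pi=\mathbb P(Y_0=1)$, $L^*$, $Q^*$ and $\kappa$ do not depend on $\tau>0$. By the central limit theorem, as $m\to\infty$, the first three have positive limits and $\kappa\to0$. The limit of $L^*/\pi$ tends to zero with $\sigma$. Fix $\sigma$ and then $m$ so that
$$\pi\le1/100,\qquad 0<KL^*\le\pi/2,\qquad\kappa<Q^*.$$

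The second feature adds $\log((1+e^{-4\lambda\tau^2})/2)$ to $\Lambda$. By Lemma 3.6, the rate $R$ exists and is continuous. Moreover $R_G(D)\le R(D)\le R_G(D-4\tau^2)$ for $D>4\tau^2$. Hence $c_-=c_+=c^*\in(c_0,\infty)$ for small $\tau$. We fix $\tau$ in Step 2, independently of $c$.

*Step 1: a large vicinity is selected.* Let $c>c^*$. By Theorem 4.1(i), $CV_n\ge Q^*-o(1)$ whenever $l_r\le c_0\log n$. By Theorem 4.1(ii), the largest candidate vicinity has $CV_n(r,0)\le\kappa+o_{\mathbb P}(1)$. Thus, with probability tending to one, $\hat r$ satisfies
$$c_0\log n\le l_r\le c\log n.\tag{7.4}$$
It suffices to prove that, with probability tending to one, $L_n(r,b)\ge\pi/2$ for all $r$ satisfying (7.4) and all $b$.

Write the test vicinity as $X'=(g,\tau\xi')$. Let $\mathbb E'$ denote expectation over the test pair only. Let $w_u=w_u^{J_n}(X')$, and let $p_\lambda=\sum_uw_uY_u$ be the share of class $1$.

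*Step 2: reduction to bounded $\lambda$.* There is $a>0$, depending only on $G$ and $c_0$, such that with probability tending to one,
$$\|G_u^r-G_{u'}^r\|^2\ge al,\qquad\|G_u^r\|^2\le l/a\tag{7.5}$$
for all distinct $u,u'\in J_n$ and all $r$ satisfying (7.4).

To see this, list the coordinates of $G_u^r-G_{u'}^r$ lexicographically. Each involves a site absent from the earlier ones, so it has conditional variance at least $s_{\min}$. Multiplying the resulting bound on the density by the volume of a ball shows that the first inequality fails with probability at most $(ea/s_{\min})^{l/2}$. For small $a$ this is at most $n^{-3}$. A chi-square tail bound does the same for the second inequality, and a union bound proves (7.5).

On (7.5), Gaussian integration by parts in $g$, as commonly used for spin glasses, gives
$$l\sqrt{v/a}\ \ge\ \mathbb E'\,g^\top\sum_uw_uG_u^r=\lambda\,\mathbb E'\sum_{u,u'}w_uw_{u'}(G_u^r-G_{u'}^r)^\top\Sigma_r(G_u^r-G_{u'}^r),$$
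where $\Sigma_r$ is the covariance matrix of $g$. The right side is at least $\lambda s_{\min}al\,\mathbb E'(1-\sum_uw_u^2)$. Hence
$$\mathbb E'(1-\max_uw_u)\le C_0/\lambda,$$
with $C_0$ depending only on $G$ and $c_0$.

Put $\lambda_0=10C_0/\pi$. The weight of a closest vicinity is nondecreasing in $\lambda$. Therefore
$$\mathbb E'|p_\lambda-p_{\lambda_0}|\le\pi/10\qquad(\lambda\ge\lambda_0).\tag{7.6}$$

Now fix $\tau$ so small that also $\exp(8\lambda_0\tau^2l_m)\le2$. For $\lambda\le\lambda_0$, changing at most $l_m$ signs, in either the test vicinity or the training field, then changes each weight by a factor at most $2$.

*Step 3: no training site has a large average weight.* The ratio $\rho=(\log n)/l$ lies in $[1/c,1/c_0]$. For each $\rho$ in this interval, let $D_\rho$ solve $R_G(D_\rho)=\rho$, and let $\lambda_\rho>0$ attain the supremum in (4.1). Put $\Psi(\lambda)=\langle\frac12\log(1+2\lambda s)\rangle$. Since $s/(1+2\lambda_\rho s)<s$,
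$$\rho<\Psi(\lambda_\rho)-\lambda_\rho(D_\rho-v).$$
We may therefore choose $D_\rho<D<D'$ with
$$R_G(D)<\rho<\Psi(\lambda_\rho)-\lambda_\rho(D'-v).\tag{7.7}$$
By compactness, finitely many triples $(D,D',\lambda_\rho)$ serve for all $\rho$, with a uniform gap in both inequalities.

Let $\mathcal G_r$ be the set of $g$ within distance $\sqrt{Dl}$ of at least $n^{\delta/2}$ of the vectors $G_u^r$, $u\in J_n$. For a small fixed $\delta>0$, the left inequality in (7.7), Lemma 3.4 and Fubini's theorem give
$$\max_r\mathbb P'(g\notin\mathcal G_r)\to0\quad\text{in probability.}\tag{7.8}$$

Chernoff's bound gives
$$\mathbb P\big(\|G_u^r\|^2\le(D'-v)l\big)\le\exp\{-l(\Psi(\lambda_\rho)-\lambda_\rho(D'-v)+o(1))\}.$$
By the right inequality in (7.7), with probability tending to one,
$$\mathbb E'\|g-G_u^r\|^2=vl+\|G_u^r\|^2>D'l$$
for all $u$ and $r$. Fix a realization of $G$ satisfying this and (7.5), and put $\epsilon=(D'-D)/4$.

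For any training signs and any $u$, the following three statements hold on $\{g\in\mathcal G_r\}$, outside a test event whose probability is exponentially small in $l$.

- $\|g-G_u^r\|^2>(D+3\epsilon)l$, by Gaussian concentration.
- $\tau^2\|\xi'-\xi_u^r\|^2\ge(2\tau^2-\epsilon)l$, by Hoeffding's inequality.
- At least half of the sites $u'$ with $\|g-G_{u'}^r\|^2\le Dl$ satisfy $\tau^2\|\xi'-\xi_{u'}^r\|^2\le(2\tau^2+\epsilon)l$, by Hoeffding's and Markov's inequalities.

When they hold, at least $n^{\delta/2}/2$ vicinities are closer to $X'$ than $X_u^r$. By Lemma 3.5(a) and (7.4), there is $\delta'>0$ such that, for large $n$,
$$\bar w_u:=\mathbb E'w_u\mathbb 1\{g\in\mathcal G_r\}\le n^{-\delta'}\tag{7.9}$$
for all $u$, $r$, $\lambda$ and all training signs.

*Step 4: class $1$ is usually missed.* Let $\lambda\le\lambda_0$, and put $F(r,\lambda)=\sum_u\bar w_uY_u$. Resampling the training signs on $u+\nu_m$ makes the weights independent of $Y_u$ and changes them by a factor at most $2$. Thus
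$$\mathbb E(F\mid G)\le2\pi.$$

For large $n$ we have $r\ge m$. Resampling $(\xi_j,\zeta_j)$ then affects only training pairs with $|u-j|\le r$. Put $W_j=\sum_{|u-j|\le r}\bar w_u$, and let $W_j'$ be its value after resampling. By Lemma 3.5(b), $F$ changes by at most $W_j+W_j'$. Since $\sum_jW_j\le l+1$, the Efron–Stein inequality and (7.9) give
$$\operatorname{Var}(F\mid G)\le2\sum_j\mathbb E(W_j^2\mid G)\le2(l+1)^2n^{-\delta'}.$$

Also $|\partial_\lambda p_\lambda|\le\max_u\|X'-X_u^r\|^2$, so by (7.5), $F$ is Lipschitz in $\lambda$ with constant $O(\log n)$. Apply Chebyshev's inequality on a grid of mesh $(\log n)^{-2}$. With probability tending to one, $F(r,\lambda)\le3\pi$ for all $r$ satisfying (7.4) and all $\lambda\le\lambda_0$.

Resampling the test signs on $\nu_m$ similarly gives
$$\mathbb E'\,Y'p_\lambda\mathbb 1\{g\in\mathcal G_r\}\le2\pi F(r,\lambda)\le6\pi^2.$$
By (7.6) and (7.8), $\mathbb E'Y'p_\lambda\le6\pi^2+\pi/10+o_{\mathbb P}(1)$, uniformly over $r$ satisfying (7.4) and all $\lambda\in[0,\infty]$. The rule predicts $1$ only if $p_\lambda\ge1/2$. Consequently,
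$$L_n(r,b)\ge\pi-2\,\mathbb E'Y'p_\lambda\ge\pi-12\pi^2-\pi/5-o_{\mathbb P}(1).$$
Since $\pi\le1/100$, this exceeds $\pi/2\ge KL^*$ with probability tending to one. □
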